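# Which Continuous-time Systems Remain Parameter-linear after Sampling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the analytic systems $y^{(m)}=\theta^\top\phi(y,\dots,y^{(m-1)})$ whose samples obey an exact linear regression with $m$ lags and one coefficient per parameter. The regressors and the change of parameter are arbitrary. Apart from one-parameter models there are three kinds: Riccati equations, the equations $\ddot y=\dot y^3\,\theta^\top c(y)$, and an explicit list of linear families. For every other system, no such regression has order of accuracy above $\max(6,m+2)$.

## 1. Introduction

Some physical laws keep their structure when they are sampled with period $h$. The cooling law $\dot y=\theta_1+\theta_2y$ becomes, exactly,
$$y_{i+1}-y_i=h(\vartheta_1+\vartheta_2y_i).$$
Logistic growth $\dot y=\theta_1y+\theta_2y^2$ becomes
$$y_{i+1}-y_i=h\left(\vartheta_1\tfrac{y_i+y_{i+1}}2+\vartheta_2y_iy_{i+1}\right).$$
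In both cases $\vartheta$ is a known nonlinear function of $\theta$. Identification therefore reduces to a linear regression with no truncation error.

Kuang and Lin (2024) study systems whose state consists of output derivatives and whose dynamics are linear in the parameter. They set discretization aside, remarking that it must sacrifice accuracy or parameter-linearity, and design differentiation filters instead. We ask for which systems this sacrifice is necessary, and how large it must be.

## 2. Problem statement

The state is $\xi=(\xi_0,\dots,\xi_{m-1})=(y,\dots,y^{(m-1)})$, and
$$y^{(m)}=\theta^\top\phi(\xi),\qquad \theta\in\mathbb R^p.\tag{1}$$

**Assumption 1.** The map $\phi:\mathbb R^m\to\mathbb R^p$ is real analytic, its components are linearly independent, and $p\ge2$.

A *window* consists of the $m+1$ values of $y$ at $t_i=(i-m/2)h$, $0\le i\le m$. Let $\delta y(t)=y(t+h/2)-y(t-h/2)$. We give windows the linear coordinates $x=(x^0,\dots,x^m)$, where $x^j=h^{-j}\delta^jy(0)$ if $m-j$ is even, and $x^j$ is the mean of $h^{-j}\delta^jy(\pm h/2)$ if $m-j$ is odd. Thus $x^j\to y^{(j)}(0)$ as $h\to0$.

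**Definition 2.** A *parameter-linear discretization* is a relation
$$\Psi_0(x,h)=\vartheta(\theta,h)^\top\Psi(x,h)\tag{2}$$
between smooth maps $\Psi_0\in\mathbb R$ and $\vartheta,\Psi\in\mathbb R^p$. At $h=0$ these must reduce to $\Psi_0=x^m$, $\vartheta=\theta$ and $\Psi=\phi(x^0,\dots,x^{m-1})$.

It has *order* $s\in\mathbb N$ if (2) holds up to $O(h^s)$ on all solutions of (1) with $\theta$ near $0$ and $\xi(0)$ in some nonempty open set $U$. It is *exact* if the error is zero for small $h$.

Locality only strengthens the impossibility results. The order also has a statistical meaning: solving (2) on $p$ noiseless windows with independent regressors recovers $\theta$ up to $O(h^s)$. When $p=1$, one can solve for $\theta$ from a single window, which is why that case is excluded.

**Problem 3.** Find all $\phi$ that admit an exact discretization, and bound the order attainable for all other $\phi$.

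## 3. Related work

### 3.1 Exact schemes do *not* solve Problem 3

Exact difference equations are classical for linear systems (Potts, 1982) and Riccati equations (Hirota, 1979). See also Mickens (1994) and Kahan and Li (1997). Closest to our question, Satoh (2001) uses the discrete Riccati equation as a regression for the Bass model. These works construct schemes for particular equations. We know of no converse, and the converse is our main result.

### 3.2 Series expansion does *not* solve Problem 3

Taylor-based sampled-data models (Yuz and Goodwin, 2005) come with error bounds, and their higher terms are nonlinear in $\theta$. This does not prove an obstruction. The logistic flow also has such terms, and they disappear after changing both the regressors and the parameter.

### 3.3 Longer windows do *not* solve Problem 3

Multistep formulas and differentiation filters (Kuang and Lin, 2024, 2025) gain accuracy by using more samples per equation. The result is no longer a model with $m$ lags. The order barrier of Dahlquist (1956) concerns stable linear multistep formulas that must work for all vector fields. Here the scheme may be nonlinear and tailored to $\phi$.

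## 4. A curvature-based approach

The parameters consistent with one window form a hypersurface in $\mathbb R^p$. Relation (2) says that a single change of parameter flattens all of these hypersurfaces at once. Their curvature must then depend on the state only through the features, which is a severe restriction.

This viewpoint is related to the straightening of families of curves (Tresse, 1896) and to the distinction between intrinsic and removable nonlinearity in regression (Bates and Watts, 1980).

### 4.1 Contributions

**A complete list of exactly discretizable systems**, for every $m$ and $p$. It contains a second-order family with arbitrarily many free functions, and it omits some linear families.

**An order barrier for all remaining systems**, independent of $p$ and of $\phi$. In many cases we find the best order exactly.

## 5. Preliminaries

A *feature* is an element of $\mathcal F=\operatorname{span}(\phi_1,\dots,\phi_p)$, and we identify $\theta$ with $f=\theta^\top\phi$. From now on, subscripts on features and on $\phi$ denote derivatives: $g_j=\partial_jg=\partial g/\partial\xi_j$, with $\partial_j=0$ for $j<0$. Put
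$$X=\sum_{j\le m-2}\xi_{j+1}\partial_j,\qquad D=X+f\partial_{m-1}.$$
Then $D$ is the time derivative along (1), and $\partial_jX-X\partial_j=\partial_{j-1}$.

Let $k$ be the largest index with $\phi_k\not\equiv0$, and put $r=m-k$. The model is *regular* if some ratio of features depends on $\xi_k$, and *factored* otherwise. Every model with an intercept is regular.

A *zero* is a pair $(g,\xi)$ with $g\in\mathcal F$, $g(\xi)=0$ and $\phi(\xi)\ne0$. In a regular model, the zeros with $g_k(\xi)\neq0$ are dense among all zeros.

## 6. Solution to Problem 3

### 6.1 Attainable order

**Theorem 4.** Every model has a discretization of order $2\lfloor r/2\rfloor+2$. For a regular model with $r\ge3$, this order is the best possible. For a regular model with $r\le2$, it is the best possible unless some quadratic form $q$ on $\mathcal F$ satisfies
$$g_k(\xi)^2=q(g)\quad\text{at every zero }(g,\xi).\tag{3}$$

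The proof is in Appendix B, using the tools of Appendix A.

### 6.2 Exactness and the order barrier

**Theorem 5.** Under Assumption 1, the following are equivalent.

(a) There is an exact discretization.

(b) There is a discretization of order greater than $\max(6,m+2)$.

(c) One of the following holds.

1. $m=1$, and on some interval there is a coordinate $u(y)$ in which every equation (1) has the form $\dot u=a+bu+cu^2$.
2. $m=2$ and $\phi=\dot y^3c(y)$ for some $c:\mathbb R\to\mathbb R^p$.
3. For some constant $c$, $\mathcal F$ is spanned by $\xi_j-c$ and $\{\xi_i:i\in I,\ i>j\}$, with or without the constant $1$. Here $I$ is a nonempty set of one of the forms
$$\{j,j+1,\dots,m-1\},\qquad\{j,j+1,\dots,m-2\},\qquad\{j,j+2,\dots,m-2\}.$$

The threshold in (b) is sharp for every even $m\ge4$. Indeed, by Theorem 4, any $\phi$ that depends only on $y$ then has best order $m+2$.

The proof is in Appendix C.

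## 7. Van der Pol example

Kuang and Lin test their estimator on
$$\ddot y=\theta_1(1-y^2)\dot y+\theta_2y.$$
This model is regular with $k=r=1$. Take $g=(1-y^2)\dot y+y$. Along its zero set, $g_k^2=(1-y^2)^2$ is not constant, so (3) fails. The best order is therefore two. No choice of three-sample regressors and two coefficients improves on the order of central differences.

Linear dynamics can be obstructed too. By Theorem 4, the best order for $y^{(3)}=\theta_1+\theta_2y$ is four.

## 8. Theoretical example

Let $\ddot y=\dot y^3\theta^\top c(y)$, and choose $C$ with $C''=c$. Where $\dot y\ne0$, the inverse function $t(y)$ satisfies $t''=-\theta^\top c$. Hence $t(y)+\theta^\top C(y)$ is affine, and its second divided difference at three samples vanishes. This gives
$$\frac{y_2-2y_1+y_0}{h^2}=\frac{(y_1-y_0)(y_2-y_1)(y_2-y_0)}{h^3}\;\theta^\top C[y_0,y_1,y_2].\tag{4}$$
This discretization is exact for any number of features, and it does not even change the parameter. By Theorem 5, there is no nonlinear exact example when $m\ge3$.

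## 9. Conclusion

Outside three explicit families, sampling forces a choice between accuracy and parameter-linearity, and the conflict appears by order $\max(6,m+2)$. The result concerns globally analytic features, $m$ lags and $p$ coefficients. We leave open the classification for singular features and for regressions with more than $p$ coefficients.

## Appendix A. Building blocks

### A.1 Radial maps

Call a polynomial map $G:\mathcal F\to\mathcal F$ *radial* if $G(g)=\ell(g)g$ for a scalar polynomial $\ell$.

**Lemma 6.** If $G(g)(\xi)=0$ whenever $\xi\in U$ and $g(\xi)=0$, then $G$ is radial.

*Proof.* Take a polynomial curve through $p$ points of $U$ at which the values of $\phi$ are independent. The Wronskian of the features along this curve is not identically zero. Hence, on some short arc in $U$, no nonzero feature has $p$ roots counted with multiplicity.

The features with $p-1$ simple roots inside this arc form a nonempty open set. For such $g$, the feature $G(g)$ has the same roots, so it is a multiple of $g$. Thus $G(g)\wedge g=0$ identically. In coordinates, $\theta_iG_j=\theta_jG_i$, and divisibility gives the claim. ∎

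Fix a complement $\mathcal C$ of the radial maps within the homogeneous quadratic maps.

### A.2 The curvature identity

Each $x^j$ is a symmetric average of $y^{(j)}$. Write $x^m=\langle y^{(m)}\rangle$. For a function $G$ of time, let $RG$ be the unique $u$ that vanishes at all the nodes and satisfies $u^{(m)}=G-\langle G\rangle$. By Rolle's theorem, $(RG)^{(j)}=O(h^{m-j}\|G\|_\infty)$ on the window.

Let $y$ solve $y^{(m)}=f$ with state $\xi$ at time $0$. Take features $g$ and $e$ with $e(\xi)\ne0$. The implicit function theorem at $h=0$ gives an analytic family of solutions, with parameters $f+zg+\tau(z)e$, that all have the same window as $y$.

Put $\hat g=g+\tau'(0)e$, and let $u$ be the $z$-derivative of the solution at $z=0$. Evaluating features along $y$, define
$$Lu=\sum_j f_ju^{(j)},\qquad \nu(G)=\langle(1-LR)^{-1}G\rangle,$$
$$Q=\sum_j\hat g_ju^{(j)}+\tfrac12\sum_{i,j}f_{ij}u^{(i)}u^{(j)},\qquad K=\nu(Q).$$
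The inverse exists because $LR=O(h^r)$. The first and second variations vanish at the nodes, so their $m$th derivatives have average zero. This gives
$$u=R(1-LR)^{-1}\hat g,\qquad\nu(\hat g)=0,\qquad\tau''(0)\,\nu(e)=-2K.\tag{A.1}$$
The function $K$ is even in $h$. Write $K=\sum_N K_Nh^N$.

**Lemma 7.** Suppose that $K=O(h^N)$ for all $f,g,\xi$.

(a) There is a discretization of order $N$.

(b) If there is one of order $s>N$, then there is a smooth family $\Gamma(f,h)\in\mathcal C$, independent of $\xi$, with $\Gamma=h^N\Gamma_N+O(h^{N+1})$ and
$$K=\nu(\Gamma(\hat g))+O(h^s).\tag{A.2}$$
In particular,
$$K_N=\Gamma_N(g)(\xi)\quad\text{at every zero }(g,\xi).\tag{A.3}$$
As identities of Taylor coefficients in $(f,h)$ at $0$, these hold for all $\xi\in\mathbb R^m$ with $e(\xi)\neq0$.

*Proof.* (a) Complete $e$ to a basis of $\mathcal F$. For a fixed window, express the coefficient of $e$ as a function of the other coefficients. By (A.1) its Hessian is $O(h^N)$. Replace this function by its affine Taylor polynomial at $0$, and multiply the resulting equation by $e(x^0,\dots,x^{m-1})$. This has the form (2), with $\vartheta=\theta$.

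(b) The residual in (2) is $h^s$ times a smooth function, so we may differentiate it in $z$, with $x$ fixed. The first derivative shows that the functional $\Psi^\top\vartheta'$ is a nonzero multiple of $\nu$, up to $O(h^s)$. The second derivative and (A.1) then give (A.2) with $\Gamma=\frac12(\vartheta')^{-1}\vartheta''$.

Since $\nu(\hat g)=0$, we may project $\Gamma$ onto $\mathcal C$. Lemma 6 then shows successively that its coefficients below $h^N$ vanish.

Each Taylor coefficient of (A.2) is a polynomial in $1/e(\xi)$ and derivatives of features. It therefore extends from $U$ by analytic continuation. ∎

### A.3 Averages

Put
$$\sigma(\lambda)=\frac{\sinh(\lambda/2)}{\lambda/2},\qquad\kappa=\sigma^{-2}=\sum_n\kappa_n\lambda^n=1-\frac{\lambda^2}{12}+\frac{\lambda^4}{240}-\frac{\lambda^6}{6048}+\cdots.$$
For even $n$ we have $\kappa_n=-(n-1)B_n/n!\neq0$, where $B_n$ is the Bernoulli number.

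Let $u_i=R(t^i/i!)$. The average $\langle t^au_i^{(j)}\rangle$ is proportional to $h^{a+i+m-j}$, and it vanishes if that exponent is odd. It therefore suffices to compute at $h=1$. There, $y^{(j)}=e^{\lambda t}$ gives $x^j=\sigma^j$ for even $m-j$, and $x^j=\sigma^j\cosh(\lambda/2)$ for odd $m-j$.

**Lemma 8.** For even $n\ge2$ and $l=m+1-n$,
$$\langle u_1^{(l)}\rangle=\kappa_n,\qquad\langle tu_1^{(l-1)}\rangle=-\tfrac m2(n+2)\kappa_{n+2},\qquad\langle u_2^{(l-1)}\rangle=-\tfrac n2\kappa_{n+2},$$
$$\alpha_1:=\langle t^2u_1^{(l)}\rangle=\tfrac{m(n+2)}6\big[(m-1)(n+3)+6\big]\kappa_{n+2}+\tfrac{m(m+2)}{12}\kappa_n,$$
$$\alpha_2:=2\langle tu_2^{(l)}\rangle-\tfrac m{12}\kappa_n=\tfrac{mn(n+2)}3\kappa_{n+2}+\tfrac m{12}\kappa_n.$$
Moreover, $\langle(Re^{\lambda t})^{(j)}\rangle$ for $j=m-1,m-2,m-3$ equals, respectively,
$$-\frac{(\sigma^m)'}m,\qquad\sigma^m\,\frac{1-\kappa-\lambda^2/12}{\lambda^2},\qquad\sigma^m\,\frac{1-\kappa+\lambda\kappa'/2}{\lambda^3}.\tag{A.4}$$
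Each formula is asserted when its derivative order is nonnegative.

*Proof.* We have $u_1=\prod_i(t-t_i)/(m+1)!$ and $u_2=tu_1/(m+2)$. The substitution $e^\lambda=1+z$ in a residue gives the classical formula $u_1=[\lambda^{m+1}]\,e^{\lambda t}\sigma^{-m-2}$. Hence
$$\langle t^au_1^{(j)}\rangle=[\lambda^{m+1-j}]\;(\sigma^m)^{(a)}\sigma^{-m-2}.$$
Using $\sigma''=\sigma/4-2\sigma'/\lambda$, the functions on the right for $a=0,1,2$ are
$$\kappa,\qquad-\tfrac m2\kappa',\qquad\tfrac{m(m-1)}6\kappa''+\tfrac{m(m+2)}3\left(\tfrac\kappa4+\tfrac{\kappa'}\lambda\right).$$
The formulas for $u_2$ follow from Leibniz's rule.

For (A.4), integrate $u^{(m)}=e^{\lambda t}-\sigma^m$ and subtract the vanishing coordinate $x^j(u)$ from $\langle u^{(j)}\rangle$. The integration constants cancel. For $j=m-3$ this uses the fact that both averages have second moment $m/12$. Finally, substitute $\cosh(\lambda/2)=(\lambda\sigma)'$. ∎

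At a zero we have $\hat g=g+O(h^2)$ and $u=Dg\,u_1+D^2g\,u_2+\cdots$. The operator $LR$ and the terms $f_{ij}$ contribute only $O(h^{2r+1})$ to $K$. Lemma 8 therefore shows that $K=O(h^{2\lfloor r/2\rfloor+2})$, with leading coefficient
$$K_{r+1}=\kappa_{r+1}\,g_k\,Dg\qquad(r\text{ odd}),\tag{A.5}$$
$$K_{r+2}=\kappa_{r+2}\left[-\tfrac r2g_kD^2g-\tfrac m2(r+2)\,Dg_k\,Dg+g_{k-1}Dg\right]\qquad(r\text{ even}).\tag{A.6}$$

## Appendix B. Proof of Theorem 4

Attainability follows from Lemma 7(a).

Let the model be regular with $r\ge3$. The right side of (A.3) depends only on $\xi_0,\dots,\xi_k$. In (A.5) the coefficient of $\xi_{k+1}$ is a nonzero multiple of $g_k^2$, and in (A.6) so is the coefficient of $\xi_{k+2}$. Hence (A.3) fails, and no higher order is possible.

The case $r\le2$ is part (a) of the next lemma. Part (b) is needed in Appendix C.

**Lemma 9.** Suppose that a regular model with $r\in\{1,2\}$ has a discretization of order $s$.

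(a) If $s>2r$, then (3) holds.

(b) If $m\ge2$ and $s>2r+2$, then $\phi_k$ is constant.

*Proof.* **Step 1: normalization.** Shrink $U$ so that $\phi\ne0$ on it. Apply an $h$-dependent projective transformation to $(1,\vartheta)$, and its dual to the regressors. We can thereby arrange that the Taylor series in $\theta$ is $\vartheta=\theta+\vartheta_2+\vartheta_3+\cdots$, with $\vartheta_2\in\mathcal C$.

Setting $\theta=0$ shows that $\Psi_0=O(h^s)$ on $x^m=0$. Discard that part and divide (2) by $\Psi_0/x^m$. Write the true sampled model as $x^m=A(x^0,\dots,x^{m-1};\theta,h)$. Then
$$A\equiv\vartheta^\top\Psi(x^0,\dots,x^{m-1},A,h)\pmod{h^s}.\tag{B.1}$$
Expand $A=\sum_{i\ge1}A_i$ by degree in $\theta$, and expand $\Psi=\sum_{i\geq0}(x^m)^i\Psi^{[i]}$.

**Step 2: freezing the lower derivatives.** If $r=2$, put $\omega=x^{m-1}$. If $r=1$, omit $\omega$ throughout. Give $h^a\omega^b$ the weight $a-b$.

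In the time $t/h$, the system reads $\xi_j'=h\xi_{j+1}$ for $j<k$, and $\xi_k^{(r)}=(h^r\theta)^\top\phi$. Hence $h^rA$ is analytic in $(x^0,\dots,x^k,h\omega,h^r\theta,h)$. It follows that $A_i$ has weight at least $r(i-1)$. The terms of exactly that weight describe the *frozen* system
$$v^{(r)}=\theta^\top\phi(\xi_0,\dots,\xi_{k-1},v).$$
Here the step is $1$, the lower states are constant, and $v$ is observed through the moving average with symbol $\sigma^k$.

We claim that, modulo $h^s$, both $\vartheta_i$ and $\Psi^{[i-1]}$ are polynomials in $(h,\omega)$ of weight at least $r(i-1)$. For $i=1$ this follows from $A_1\equiv\theta^\top\Psi^{[0]}$. For $i\ge2$, induction and (B.1) show that
$$\vartheta_i^\top\Psi^{[0]}+A_1^{i-1}\,\theta^\top\Psi^{[i-1]}$$
is such a polynomial. Since $A_1$ is invertible modulo $h^s$ when $\theta^\top\phi\ne0$, the term $\Psi^{[i-1]}$ is polynomial too.

Suppose the lowest weight in $(\vartheta_i,\Psi^{[i-1]})$ were less than $r(i-1)$. Its terms, at $\omega=0$, would satisfy an identity
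$$G(\theta)^\top\phi+(\theta^\top\phi)^{i-1}\theta^\top\chi(\xi)=0.$$
By Lemma 6, $G=\ell(\theta)\theta$. If $i=2$, then $G=0$ because $G\in\mathcal C$. If $i\ge3$, then $\ell$ is divisible by the infinitely many nonproportional forms $\theta^\top\phi(\xi)$, so again $G=0$. The lowest-weight part of $\Psi^{[i-1]}$ then vanishes as well. This contradiction proves the claim.

Taking the terms of weight $r(i-1)$, we obtain (B.1) for the frozen system. It is valid for the terms of degree $i$ in $\theta$ and $b$ in $\omega$ with $r(i-1)+b<s$. All identities in Steps 3 and 4 are understood in this range.

**Step 3: linearizing at an equilibrium.** At a zero $(g,\xi)$, the constant $v=\xi_k$ solves the frozen system for every parameter $zg$. Hence the frozen $\vartheta$ satisfies the hypothesis of Lemma 6, and equals $(1+\ell_2(\theta)+\cdots)\theta$ with $\ell_2$ quadratic.

Write $V=x^k-\xi_k$ and $a=x^m$. On the line $zg$, the frozen relation takes the form
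$$a=S(z)\,\psi(V,\omega,a),\qquad S=z+\ell_2(g)z^3+\cdots,$$
where $\psi$ does not depend on $z$, $\psi(0)=0$ and $\psi_V(0)=g_k$.

Assume $g_k\ne0$ and put $\lambda^r=zg_k$. The true linear part of $a$ is $\Lambda V$, where
$$\Lambda=2\tanh(\lambda/2)\quad(r=1),\qquad\Lambda=2\cosh\lambda-2\quad(r=2).$$
Therefore $g_k/\Lambda=1/S-\psi_a(0)$. The coefficient of $z$ gives $\ell_2(g)=-g_k^2/12$ for $r=1$, and $\ell_2(g)=-g_k^2/240$ for $r=2$. This is (3) on $U$. It extends to all zeros by analytic continuation in $\xi$, on writing $g=e(\xi)\tilde g-\tilde g(\xi)e$ with $e,\tilde g$ fixed. This proves (a).

**Step 4: nonlinear terms.** Measure $v$ from $\xi_k$ and scale $g$ so that $g_k=1$. Suppose that $g=v+cv^j+O(v^{j+1})$ with $j\in\{2,3\}$. The part of $a$ of degree $j$ in $(V,\omega)$ satisfies
$$a_j=\Lambda\,\psi_j(V,\omega,\Lambda V),\tag{B.2}$$
where $\psi_j$ is the part of $\psi$ of degree $j$. For $j=3$ this uses $\psi_2=0$, which follows from $a_2=0$ and (B.2) in degree two.

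Let $r=1$, so that $k\ge1$. The frozen solutions are $v=Ce^{\lambda t}+\frac c{j-1}C^je^{j\lambda t}+\cdots$. With $T=\Lambda/2$, they give
$$a_j=2cT(1-T^2)\left(\frac{\sigma(j\lambda)}{\sigma(\lambda)^j}\right)^kV^j.$$
The quotient is $1+T^2/3+T^4/5+\cdots$ for $j=2$, and $1+T^2+11T^4/15+\cdots$ for $j=3$. The coefficients of $T^5V^j$ in $a_j$ are therefore
$$ck(5k-17)/45\qquad\text{and}\qquad ck(15k-23)/15.$$
The right side of (B.2) has degree at most four in $\Lambda$. Hence $c=0$, first for $j=2$ and then for $j=3$.

Let $r=2$. The coefficient of $\xi_{k+1}^2$ in (A.6) is $-\kappa_4(1+2m)g_kg_{kk}$. By (A.3), $g_{kk}=0$ at zeros, so we may take $j=3$. To third order, the frozen solutions are
$$v=\sum_\pm\left(C_\pm e^{\pm\lambda t}+\tfrac c8C_\pm^3e^{\pm3\lambda t}\pm\tfrac32c\lambda t\,C_+C_-C_\pm e^{\pm\lambda t}\right).$$
To first order, $V=\sigma^k(C_++C_-)$ and $\omega=\sigma^k\sinh\lambda\,(C_+-C_-)$. Apply $\delta^2-\Lambda$ to the averaged solution. The coefficient of $V\omega^2$ in $a_3$ is then
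$$\frac{3c}4\,\sigma^{-2k}\left[\left(1+\frac\Lambda3\right)^k\left(1+\frac\Lambda2\right)-\frac\lambda{\sinh\lambda}\right].$$
Here
$$\sigma^{-2}=1-\frac\Lambda{12}+\frac{\Lambda^2}{90}+\cdots,\qquad\frac\lambda{\sinh\lambda}=1-\frac\Lambda6+\frac{\Lambda^2}{30}-\frac{\Lambda^3}{140}+\cdots.$$
Apart from the factor $3c/4$, the coefficient of $\Lambda^3$ is $1/140$ plus a fraction whose denominator is prime to $7$. It is therefore nonzero. The right side of (B.2) has no term $\Lambda^3V\omega^2$, so $c=0$.

In both cases $g_{kk}=g_{kkk}=0$ at zeros in $U$. Thus $\phi_{kk}=\gamma\phi$ for a scalar function $\gamma$, and $\phi_{kkk}$ is parallel to $\phi$. Differentiating gives $\gamma\,\phi_k\wedge\phi=0$, so $\phi_{kk}\equiv0$ by regularity.

On a generic $\xi_k$-line, every $g$ with $g_k\ne0$ now has a zero. By (3), $g_k^2=q(g)$ for all $g$. This fixes $\phi_k$ up to sign, and continuity proves (b). ∎

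## Appendix C. Proof of Theorem 5

Clearly (a) implies (b). We first show that (c) implies (a). We then assume (b) and derive (c), case by case. Regular models with $r\ge3$ are already excluded by Theorem 4.

### C.1 The exact discretizations

In case 1, the flow is the Möbius action of $e^{hM}$, where $M=\begin{pmatrix}b/2&a\\-c&-b/2\end{pmatrix}$. Put $\Delta=b^2-4ac$, so that $M^2=(\Delta/4)I$. Then $e^{hM}$ is proportional to $I+h\ell M$, with $\ell=\tanh(h\sqrt\Delta/2)/(h\sqrt\Delta/2)$. Consecutive values $u_-,u_+$ therefore satisfy
$$\frac{u_+-u_-}h=\ell\left(a+b\,\frac{u_-+u_+}2+c\,u_-u_+\right).$$
Since $a,b,c$ are linear in $\theta$, we take $\vartheta=\ell\theta$ and multiply by $(y_+-y_-)/(u_+-u_-)$.

Case 2 is (4).

In case 3, $V=h^{-j}\delta^jy-c$ is a moving average of $y^{(j)}-c$. It satisfies the same linear equation of order $m-j$, with roots $\lambda_i$ and constant forcing $\theta_0$, which is zero if there is no intercept. Let $E$ be the shift, $\mathsf d=(E-1)/h$ and $\rho_i=(e^{\lambda_ih}-1)/h$. Then
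$$\prod_i(\mathsf d-\rho_i)\,V=\theta_0\prod_i\frac{\rho_i}{\lambda_i}.$$
The coefficients are analytic in $(\theta,h)$ and reduce to those of the differential equation at $h=0$. It remains to count them.

- For the first form of $I$, there are already $p$ coefficients.
- For the second, $\sum\lambda_i=0$, so $\prod(1+h\rho_i)=1$. This expresses the coefficient of $\mathsf d^{m-j-1}$ as a linear combination of the lower ones, with weights $O(h)$.
- For the third, the roots come in pairs $\pm\lambda_i$. The operator is $\prod\left(\mathsf d^2-h^{-2}(2\cosh\lambda_ih-2)E\right)$, which has $(m-j)/2$ coefficients.

### C.2 Factored models

Fix a nonzero feature $\mu$ and take $e=\mu$. Primes denote $\partial_k$, and $\mu'\not\equiv0$. Let $j<k$ be the largest index on which a ratio of features depends. Choose a ratio $b=\tilde g/\mu$ with $b_j\not\equiv0$, and put
$$g=\tilde g-b(\xi)\mu,\qquad w=Xb,\qquad\varepsilon=b_{k-1}=w'.$$
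At $\xi$ we have $g=g_k=0$, $Dg=\mu w$, $Dg_k=\mu'w$ and $g_{k-1}=\mu\varepsilon$. We use three observations.

- By (A.3), the leading coefficient of $K/\mu$ depends only on $\xi_0,\dots,\xi_j$. Since $\xi_{j+1}$ can be chosen to make $w=0$, an expression that has this property and is divisible by $w$ must vanish.
- If $\varepsilon\not\equiv0$, then $v=w/\varepsilon$ is a translate of $\xi_k$ on a generic line. We can expand $\mu$ at $v=0$.
- If $\mu\mu''=(1-1/d)\mu'^2$ with $d>0$, then $|\mu|^{1/d}$ is affine in $\xi_k$ wherever $\mu\neq0$. Hence $\mu$ has a root of order $d$, and $d$ must be an integer.

**Even $r$.** By (A.6) and the first observation, $\mu\varepsilon=\frac m2(r+2)\mu'w$. If $\varepsilon\equiv0$, this forces $\mu'\equiv0$. Otherwise the order $d$ of $\mu$ at $v=0$ satisfies $\frac m2(r+2)d=1$. Both are impossible.

**Odd $r$.** Put $n=r+1\le m$. By (A.5), $K=O(h^{n+2})$. Omitting for now the contributions of $LR$ and $f_{ij}$, we have $\hat g=g-\frac m{24}h^2(D^2g/\mu)(\xi)\,\mu+\cdots$. Lemma 8 gives
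$$K_{n+2}=\tfrac{\alpha_1}2D^2g_k\,Dg+\tfrac{\alpha_2}2Dg_k\,D^2g+\kappa_{n+2}\left[-\tfrac n2g_{k-1}D^2g-\tfrac m2(n+2)Dg_{k-1}\,Dg+g_{k-2}Dg\right].$$
This is affine in $D\xi_k$, with coefficient
$$W=\tfrac{\alpha_1}2\mu w(2\mu''w+\mu'\varepsilon)+\tfrac{\alpha_2}2\mu'w(2\mu'w+\mu\varepsilon)-\kappa_{n+2}\,\mu\varepsilon\left[\tfrac n2(2\mu'w+\mu\varepsilon)+\tfrac m2(n+2)\mu'w\right].$$

*Suppose $r\ge3$.* Take $f=0$, so that nothing has been omitted. Since $D\xi_k=\xi_{k+1}$ is a free state variable, $W=0$. Euler's formula for $B_n$ gives
$$0<\rho:=-\frac{\kappa_n}{\kappa_{n+2}}=4\pi^2\frac{(n-1)\zeta(n)}{(n+1)\zeta(n+2)}<43.$$
Write $\alpha_i=\frac m{12}\kappa_{n+2}a_i$. As $m\ge n\ge4$, both
$$a_1=2(n+2)[(m-1)(n+3)+6]-(m+2)\rho\qquad\text{and}\qquad a_2=4n(n+2)-\rho$$
are positive.

If $\varepsilon\equiv0$, the third observation applies with $d=a_1/(a_1+a_2)\in(0,1)$, a contradiction. Otherwise the order $d$ of $\mu$ at $v=0$ satisfies
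$$a_1d(d-\tfrac12)+a_2d(d+\tfrac12)=\tfrac{6n}m(2d+1)+6(n+2)d.$$
This fails for $d=0$. For $d\ge1$, the left side exceeds $(6n(n+2)-65)d$, and the right side is at most $(6n+30)d$, which is smaller. So $r\ge3$ is impossible.

*Suppose $r=1$.* Take $f=z\mu$, and put $P=u_1^{(k)}=t^2/2-(m+2)/24$. The coefficient of $z$ in $K_4$ is $\mu W$ plus the following three omitted terms.

1. The term $f_{kk}$ in $Q$ gives $\frac12\mu''\mu^2w^2\langle P^2\rangle$.
2. By (A.1), $u$ changes by $z\mu\mu'w\,u_2$, and $\tau'(0)$ changes by $-zh^2\kappa_2\mu'w$. Together they give
$$\mu\mu'w\left[\mu'w\big(\langle tu_2^{(k)}\rangle-\kappa_2^2\big)+\mu\varepsilon\langle u_2^{(k-1)}\rangle\right].$$
3. By (A.4), $\langle(RG)^{(m-1)}\rangle=-\langle tG\rangle/m$. So the correction to $\nu$ gives
$$-\tfrac1m\mu\mu'w\left[\mu'w\,\alpha_1+\mu\varepsilon\langle tu_1^{(k-1)}\rangle\right].$$

The constants, each multiplied by $1440$, are as follows.

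| $\alpha_1$ | $\alpha_2$ | $\langle P^2\rangle$ | $\langle tu_2^{(k)}\rangle$ | $\kappa_2^2$ | $\langle u_2^{(k-1)}\rangle$ | $\langle tu_1^{(k-1)}\rangle$ |
|---|---|---|---|---|---|---|
| $10m^2-16m$ | $6m$ | $5m^2-3m+10$ | $-2m$ | $10$ | $-6$ | $-12m$ |

Adding the terms and multiplying by $2880/\mu$, we find that
$$(m-1)w^2\left[(25m-10)\mu\mu''-12\mu'^2\right]+(10m^2-34m-12)\,\varepsilon w\mu\mu'-12\varepsilon^2\mu^2\tag{C.1}$$
does not depend on $\xi_{j+1}$.

If $\varepsilon\equiv0$, then (C.1) vanishes. The third observation applies with $d=(25m-10)/(25m-22)\in(1,2)$, a contradiction.

So $\varepsilon\not\equiv0$, and (C.1) is constant in $v$. Let $v^d$ be the first nonconstant term of $\mu$. According as $\mu\ne0$ or $\mu=0$ at $v=0$, we obtain
$$(m-1)(25m-10)d(d-1)+(10m^2-34m-12)d-24=0,\tag{C.2}$$
$$(m-1)(25m-22)d^2-(15m^2-m+22)d-12=0.\tag{C.3}$$
Each quadratic in $d$ has exactly one positive root. At $d=1$ their values are $10m^2-34m-36$ and $10m^2-46m-12$, which vanish for no integer $m$. At $d=2$ their values are $70m^2-138m-28$ and $70m^2-186m+32$, which are positive for $m\ge3$.

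Hence $m=2$. Then (C.2) is $40d^2-80d-24=0$, which has no integer root, and (C.3) is $4(7d+1)(d-3)=0$. So $\mu$ begins with $v^3$. A next term $v^i$, $i>3$, would require $8(i-3)(5i-4)=0$ by (C.1), so there is none. Here $v=\dot y$, and $\mu$ was an arbitrary nonzero feature. This is case 2.

### C.3 Regular models with $m=1$

Work on an interval where $\phi$ and $\phi'$ are independent. By (3), $q(g)=g'^2+g\,\mathcal L$, where $\mathcal L$ is linear in $g$ and analytic in $y$. Differentiating gives $g'(2g''+\mathcal L)+g\mathcal L'=0$.

The linear forms $g\mapsto g(y)$ and $g\mapsto g'(y)$ are independent. Hence $2g''+\mathcal L=\rho g$ and $\mathcal L'=-\rho g'$ for some function $\rho(y)$. Every feature therefore solves
$$g'''=\rho g'+\tfrac12\rho'g.$$
The solutions are spanned by $\chi_1^2,\chi_1\chi_2,\chi_2^2$, where $\chi_1,\chi_2$ solve $\chi''=\rho\chi/4$ and have Wronskian $1$. With $u=\chi_2/\chi_1$ we get $\dot u=g/\chi_1^2\in\operatorname{span}(1,u,u^2)$. This is case 1.

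### C.4 Regular models with $r=1$ and $m\ge2$

Here and in C.5, $\phi_k$ is constant by Lemma 9. Put $\mathcal F_0=\{g:g_k=0\}$, which is nonzero, and $\mathcal F_1=\{g:g_k=1\}$. We use the following fact, proved by subtracting a multiple of $g$.

> (∗) Let $g\in\mathcal F_1$. A function of $\xi_0,\dots,\xi_{k-1}$ that agrees with a feature on $\{g=0\}$ belongs to $\mathcal F_0$.

For $g\in\mathcal F_1$, the function $Xg-g_{k-1}g$ does not depend on $\xi_k$. By (A.3) and (A.5) at $f=0$, together with (∗) and homogeneity,
$$g_kXg-g_{k-1}g\in\mathcal F_0\qquad\text{for all }g\in\mathcal F.\tag{C.4}$$
In particular, $\mathcal F_0$ is closed under $b\mapsto bb_{k-1}$.

Restrict $\mathcal F_0$ to a $\xi_{k-1}$-line. This map sends a root of order $d$ to a root of order $2d-1$. By finite dimensionality, nonzero restrictions have only simple roots, so the restricted space has dimension at most two. In dimension one, $b_{k-1}$ is constant on the line. In dimension two, the same holds for the element vanishing at any given point, since that element is unique up to scale, and such elements span the space.

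So every $b\in\mathcal F_0$ is affine in $\xi_{k-1}$, and $\partial_{k-1}(bb_{k-1})=b_{k-1}^2$. All the powers $b_{k-1}^{2^i}$ then lie in one finite-dimensional space. Hence $b_{k-1}$ is a constant.

Fix $g\in\mathcal F_1$ and put $c=g_{k-1}$. Polarizing (C.4) gives $(X-c)\mathcal F\subset\mathcal F$. That is, $X\phi=(c+M)\phi$ for a constant matrix $M$. Writing $e^{tX}$ for the linear flow of $X$, we get
$$\phi(e^{tX}\xi)=N_t(\xi)\,e^{tM}\phi(\xi),\qquad N_t(\xi)=\exp\int_0^tc(e^{\tau X}\xi)\,d\tau.$$
Let $\mathbf e_k$ be the last coordinate vector. Differentiate in the direction $\mathbf n=e^{-tX}\mathbf e_k$, multiply by $e^{-tM}$, and take the wedge product with $\phi$:
$$e^{-tM}\phi_k\wedge\phi=N_t\;\partial_{\mathbf n}\phi\wedge\phi.$$
Both wedge products are affine in $\xi_k$, and the left one is nonzero on a generic line for small $t$. A quotient of affine functions that is positive and finite on all of $\mathbb R$ is constant. So $N_t$, and hence $c(e^{tX}\xi)$, is independent of $\xi_k$. The vectors $e^{tX}\mathbf e_k$ span $\mathbb R^m$, so $c$ is constant.

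Thus $X\mathcal F\subset\mathcal F$. By $\partial_{j-1}=\partial_jX-X\partial_j$ and downward induction, all features are affine. Let $j$ be the lowest index that occurs. Applying powers of $X$ to a feature containing $\xi_j$ shows that $\xi_{j+1},\dots,\xi_{m-1}\in\mathcal F$. This is case 3 with the first form of $I$.

### C.5 Regular models with $r=2$

If $m=2$, constancy of $\phi_k$ gives $\mathcal F=\operatorname{span}(1,\xi_0)$, which is in case 3. Let $m\ge3$, $g\in\mathcal F_1$ and $f\in\mathcal F_0$.

**The identity at order $h^6$.** For a feature $G$ we have $\nu(G)=G+\frac m{24}h^2D^2G+O(h^4)$. Starting from $\{g=0\}$, move $\xi_k$ by $-\frac m{24}h^2D^2g+O(h^4)$ so that $\nu(g)=0$, and hence $\hat g=g$. In this subsection, $K_4$ and $K_6$ denote the coefficients of $\nu(Q)$ computed with $g$ in place of $\hat g$. Thus
$$K_4=\kappa_4(-X^2g+g_{k-1}Xg-f).$$
After subtracting a multiple of $g$, we may take $\Gamma_4(g)\in\mathcal F_0$. It equals $K_4$ on $\{g=0\}$. The next order of (A.2) says that
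$$K_6-\tfrac m{24}\left(X^2\Gamma_4(g)+D^2g\;\partial_kK_4\right)\quad\text{agrees with a feature on }\{g=0\}.\tag{C.5}$$

Expanding $Q$ gives
$$K_6=C_0D^4g+C_1g_{k-1}D^3g+\left(C_2Xg_{k-1}-2\kappa_6g_{k-2}\right)D^2g+\left(C_3X^2g_{k-1}+Z\right)Xg.$$
Here $Z$ is a linear combination of $Xg_{k-2}$, $g_{k-3}$ and $f_{k-1}$, so it is independent of $\xi_{k+1}$. With $\beta=m\kappa_4/24$, Lemma 8 gives
$$C_0=\langle u_4^{(k)}\rangle=-\kappa_6-\beta,\qquad C_1=\langle u_3^{(k-1)}\rangle=2\kappa_6+\beta,$$
$$C_2=\langle tu_2^{(k-1)}\rangle=4m\kappa_6+2\beta,\qquad C_3=\tfrac12\langle t^2u_1^{(k-1)}\rangle=\tfrac{m(7m-1)}2\kappa_6+(m+2)\beta.$$

**Two consequences.** At $f=0$, the coefficient of $\xi_{k+1}^2$ in (C.5) is
$$(3C_0+C_3)\,g_{k-1,k-1}=\tfrac1{20}\kappa_6(m-1)(49m+60)\,g_{k-1,k-1}.$$
Hence $g_{k-1,k-1}=0$. The function $\chi=2Xg_{k-1}+g_{k-2}-g_{k-1}^2$ is then independent of $\xi_k$, and $\partial_kK_4=-\kappa_4\chi$. By (A.3) and (∗),
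$$-X^2g+g_{k-1}Xg+\chi g\in\mathcal F_0.\tag{C.6}$$

Next restrict to $g=Xg=0$, which only determines $\xi_k$ and $\xi_{k+1}$. The parts of $D^2g$, $D^3g$ and $D^4g$ that are linear in $f$ are
$$f,\qquad Xf+g_{k-1}f,\qquad X^2f+g_{k-1}Xf+(4Xg_{k-1}+g_{k-2})f.$$
In the part of (C.5) linear in $f$, the terms containing $\beta$ cancel. What remains shows that
$$-X^2f+g_{k-1}Xf+\left[(4m-4)Xg_{k-1}-3g_{k-2}+2g_{k-1}^2\right]f$$
agrees with a feature on this set.

Differentiating (C.6) in the direction $f$ shows the same for $-X^2f+g_{k-1}Xf+\chi f$. Subtracting and using (∗), we get $Jf\in\mathcal F_0$, where
$$J=(4m-6)Xg_{k-1}-4g_{k-2}+3g_{k-1}^2.$$
Multiplication by $J$ thus preserves a nonzero finite-dimensional space of analytic functions. It follows that $J$ is constant.

**All features are affine.** Suppose not. Let $N$ be the largest value of $i+j$ such that $g_{ij}\not\equiv0$ for some feature. It is attained by some $g\in\mathcal F_1$, and $N\le2k-3$. Put $H_i=g_{i,N-i}$ for $N-k+1\le i\le k-1$.

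Apply $\partial_i\partial_j$ to (C.6), where $i+j=N+2$ and $i,j\le k-1$. By maximality of $N$, only $X^2g$ contributes, and
$$H_{i-2}+2H_{i-1}+H_i=0.$$
So $(-1)^iH_i$ is affine in $i$. Its two end values have the same modulus, and therefore $|H_i|\le|H_{k-1}|$ for all $i$. On the other hand,
$$0=\partial_{N-k+2}J=(4m-6)H_{k-1}-4H_{k-2}.$$
Since $4m-6>4$, all the $H_i$ vanish. This contradicts the choice of $N$.

**The index set.** For affine features, (C.6) gives
$$g_kX^2g-g_{k-1}Xg\in\mathcal F\qquad\text{for all }g\in\mathcal F.\tag{C.7}$$
Identify $\xi_i$ with $\lambda^i$, so that $X$ is multiplication by $\lambda$ modulo $\lambda^m$. Let $\mathcal V$ and $\mathcal V_0$ be the linear parts of $\mathcal F$ and $\mathcal F_0$, of dimensions $d$ and $d-1$. There are two possibilities.

- Some $b\in\mathcal F_0$ has $b_{k-1}\ne0$. Then $X\mathcal F_0\subset\mathcal F$, and we put $\pi=\lambda$.
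- Otherwise $g_{k-1}=\alpha g_k$ on $\mathcal F$ for a constant $\alpha$. Then $(X^2-\alpha X)\mathcal F\subset\mathcal F$, and we put $\pi=\lambda^2-\alpha\lambda$.

In both, $\pi\mathcal V_0\subset\mathcal V$. Imposing $d-1$ successive linear conditions gives a monic $P\in\mathcal V$ with $P,\dots,\pi^{d-2}P\in\mathcal V_0$. Then $P,\pi P,\dots,\pi^{d-1}P$ is a basis of $\mathcal V$, and its last element $G$ has degree $m-2$.

Apply (C.7) to a feature $g$ with linear part $G$. This gives $\lambda^2G-g_{k-1}\lambda G-\lambda^m\in\mathcal V$, so $P$ divides $\lambda^m$. Thus $P=\lambda^j$. In the second possibility, the same relation shows that $\lambda^{m-j}$ is a polynomial in $\pi$. Since $\pi(\alpha)=\pi(0)$, this forces $\alpha=0$.

Finally, $X$ maps affine functions to linear forms. Hence the forms $\pi^iP$ with $1\le i<d$ belong to $\mathcal F$ with no constant term. This is case 3 with the second or third form of $I$, and the proof is complete. ∎
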